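# A Three-Quarter-Power Law for the Delta-V of Pointwise Min-Norm Tracking Control with Isotropic Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise min-norm control adds to a guidance command the smallest correction that makes a Lyapunov function decay at a required rate. This paper asks how much fuel these smallest corrections add up to. We assume exact navigation, unconstrained thrust, and a rotation-invariant quadratic Lyapunov function, such as that of Neural-Rendezvous with a scalar gain. Let $\lambda$ be the slope of the sliding variable, $\alpha$ the required rate, and $h_0$ the initial angular momentum of the tracking error. In free space, as $\lambda/\alpha\to\infty$, the delta-V of the correction is $\pi(\lambda/2\alpha)^{3/4}\sqrt{\alpha h_0}$, up to a lower-order remainder that is uniform over normalized initial errors. Bounded Coriolis and gravity-gradient terms only move $h_0$ within an explicit interval. In free space of dimension at least two, the worst-case ratio to a linear controller satisfying the same Lyapunov inequality is asymptotic to $(\pi/2)(\lambda/2\alpha)^{3/4}$, although the min-norm correction is no larger at any state. In one dimension the ratio stays bounded. We also show that a change of thrust direction removes the growth while still intervening only when necessary.

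## Nomenclature

| Symbol | Meaning |
|---|---|
| $r,\ v$ | position and velocity tracking errors in $\mathbb R^d$ |
| $h$ | angular momentum of the error, $\lvert r\wedge v\rvert$ |
| $k$ | corrective acceleration |
| $s$ | sliding variable, $v+\lambda r$ |
| $\alpha$ | required decay rate |
| $N_0$ | size of the initial error, $\lvert v_0\rvert+\alpha\lvert r_0\rvert$ |
| $\Delta V(T),\ \Delta V$ | $\int_0^T\lvert k\rvert\,dt$, and its value for $T=\infty$ |

## I. Introduction

A spacecraft sent to an interstellar object must steer itself through the encounter with little propellant and little computing power. Neural-Rendezvous, by Tsukamoto et al. [1], lets a neural network generate a desired trajectory and tracks it with pointwise min-norm control. The feedback is the smallest correction that forces the sliding variable to decay at rate $\alpha$. Lemma 2 of [1] proves that such a correction exists by exhibiting a classical tracking law that satisfies the same inequality.

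This gives two controllers with the same decay guarantee, one of which commands no more correction than the other at any state. The mission budget, however, is an integral of thrust, and the two controllers visit different states. Which one uses less fuel?

The gains in [1] are $\lambda=1.3\times10^{-3}$ and $\alpha=8.9\times10^{-7}$, so we study large $\lambda/\alpha$. A small $\alpha$ makes the constraint weak, and one might expect the min-norm law to be most economical there. We prove that its worst-case excess grows without bound.

### Outline of the Mechanism

The following heuristic is made rigorous in Secs. IV and V. The min-norm thrust points along $-s$, which for large $\lambda$ is almost a central force. It shrinks the error at rate $\alpha$ and nearly conserves $h$. Like a mass on a shortening string, the spacecraft circles faster and faster and needs the centripetal acceleration $h^2/|r|^3$.

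The small angle between $s$ and $r$ drains angular momentum at the rate $h^3/(\lambda|r|^4)$. This becomes significant only when $|r|^4\approx h^2/(\alpha\lambda)$. By then the delta-V spent is of order $(\lambda/\alpha)^{3/4}\sqrt{\alpha h}$.

### Contribution

All results assume exact navigation, unconstrained thrust, and an isotropic quadratic Lyapunov function.

1. In free space with $d\ge2$, the min-norm closed loop has a locally attracting logarithmic spiral for every $0<\alpha<\lambda$ (Lemma 2).
2. The main result, Theorem 1, gives the leading term of the delta-V as $\lambda/\alpha\to\infty$. It is exact in free space. Under Coriolis and nonlinear gravity terms it is a two-sided bound.
3. In free space with $d\ge2$, we obtain the sharp asymptotic worst-case ratio to the linear controller. We also obtain the ratio to the fuel-optimal control within a factor of two (Corollary 1).
4. A closed-form law with the same decay guarantee and the same inactive region uses delta-V at most $CN_0$ for all $\lambda\ge2\alpha$ (Theorem 2).

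### Remarks on Related Work

Freeman and Kokotović [2] showed that pointwise min-norm laws are inverse optimal, that is, optimal for some cost determined by the law. Ames et al. [3] developed the exponentially stabilizing version on which [1] builds. Such projections are now also used to certify learned policies [4].

It is well known that pointwise optimality need not give good performance for a prescribed cost. Primbs et al. [5] and Grandia et al. [6] add a prediction horizon for this reason, and [7] is a recent account of when Lyapunov-based formulas are optimal. Other studies concern the regularity of optimization-based controllers [8] and their undesired equilibria [9]. To our knowledge, neither the spiral nor a sharp fuel law has been reported.

Several ingredients are classical. The comparison controller is of the kind found in Slotine and Li [10], and our estimates use energy and virial identities. The remedy in Sec. V.B combines steering along a velocity-to-be-gained [11] with a scalar search toward a known feasible input, as in reference governors [12]. What is new there is the uniform delta-V bound.

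### Notation

We write $|x|$ for the Euclidean norm, $a_\pm=\max(\pm a,0)$, and $|r\wedge v|^2=|r|^2|v|^2-(r\cdot v)^2$. A subscript $0$ denotes the value at $t=0$.

## II. Technical Challenges in Fuel Accounting

Let $p_d$ be the trajectory flown by the guidance command and let $r=p-p_d$. The error obeys

$$\dot r=v,\qquad \dot v=F+k,\qquad F=\Omega(t)v+g(r,t).\tag{1}$$

**Assumption 1.** The state is known exactly and $k$ is unconstrained. The functions $\Omega$ and $g$ are continuous, $\Omega^\top=-\Omega$, $\|\Omega\|\le\nu_1$, and $|g(r,t)|\le\nu_2|r|$.

The relative dynamics of [1] with exact navigation have the form (1). There $\Omega v$ is the Coriolis acceleration, and $g$ is the difference between the position-dependent accelerations at $p$ and at $p_d$. We use the bounds only along the trajectory. *Free space* means $F=0$, in which case we take $\nu_1=\nu_2=0$.

For $\beta\ge0$ and $0<\alpha<\lambda$, the correction must enforce

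$$\dot V\le-2\alpha V,\qquad V=|s|^2+\beta\lambda^2|r|^2.\tag{2}$$

The case $\beta=0$ is the stability condition of [1] with $\Lambda=\lambda I$, after cancelling the mass. Every positive semidefinite form $p_{11}|r|^2+2p_{12}\,r\cdot v+p_{22}|v|^2$ with $p_{12}>0$ is a multiple of such a $V$.

The difficulty is that (2) controls the size of the error but says little about how fast it rotates. We must follow that rotation through the switching of the constraint and across the time scales $1/\lambda$ and $1/\alpha$.

**Problem (delta-V of pointwise optimal tracking).** Determine $\Delta V$ when $k$ is the smallest vector satisfying (2) at each instant, and compare it with other corrections satisfying (2).

**Remark 1.** The total delta-V differs from that of the correction by at most the delta-V of the guidance command, which does not depend on the feedback gains.

## III. Pointwise Min-Norm Tracking Control

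### A. Two Feasible Corrections

Define

$$y=v+\alpha r,\qquad \gamma=\frac{\beta\lambda^2}{\lambda-\alpha},\qquad \mu=\lambda+\gamma,$$

$$b=F+\alpha v+\mu y,\qquad \Upsilon=s\cdot b-\gamma|y|^2 .$$

**Lemma 1.** Along (1),

$$\tfrac12\dot V+\alpha V=\Upsilon+s\cdot k.\tag{3}$$

Hence $k_{\rm lin}=-b$ satisfies (2), and it gives the linear closed loop $\dot y=-\mu y$. The smallest correction satisfying (2) is $k_{\rm mn}=-\Upsilon_+s/|s|^2$, with $k_{\rm mn}=0$ at $s=0$. It obeys

$$s\cdot k=-|s||k|,\qquad |k|^2\le-k\cdot b.\tag{4}$$

*Proof.* Differentiation gives
$$\tfrac12\dot V+\alpha V=s\cdot(F+k+\alpha v+\lambda y)+\beta\lambda^2\,r\cdot y.$$
Substituting $r=(s-y)/(\lambda-\alpha)$ yields (3). With $k=-b$, the right side of (3) is $-\gamma|y|^2$, and $\dot v=-\alpha v-\mu y$. The formula for $k_{\rm mn}$ is the projection of $0$ onto a half-space, and (4) follows from $\Upsilon\le s\cdot b$. ∎

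The min-norm law is continuous if $\beta>0$. If $\beta=0$, it can be discontinuous at $s=0$. We therefore define a *min-norm trajectory* as an absolutely continuous solution of (1) with $k=k_{\rm mn}$ where $s\ne0$, and with any $k$ satisfying (4) where $s=0$. This includes all Filippov solutions [13]. Our bounds hold for every such trajectory, so uniqueness is not needed.

### B. An Attracting Spiral

**Lemma 2.** Consider free space with $d\ge2$, $\beta\ge0$, and $0<\alpha<\lambda$. Put $\omega=\sqrt{\alpha(2\lambda-\alpha)}$ and identify a plane in $\mathbb R^d$ with $\mathbb C$. Then

$$r(t)=r_0\,e^{(-\alpha+i\omega)t}$$

is a min-norm trajectory, with $k=-2\alpha s$ and $\Delta V=2\lambda|r_0|$. Moreover, $(r\cdot v+ih)/|r|^2\to-\alpha+i\omega$ for all initial states in a nonempty open subset of $\mathbb R^{2d}$.

*Proof.* Where $s\neq0$ we have $k=-\kappa s$ for a scalar $\kappa$, so the motion stays in the plane of $r_0$ and $v_0$. Orient this plane so that $\zeta=v/r=\zeta_1+i\zeta_2$ has $\zeta_2\ge0$. Then $\zeta=(r\cdot v+ih)/|r|^2$, and where $\Upsilon>0$,

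$$\dot\zeta=-\zeta^2-\kappa(\zeta+\lambda),\qquad \kappa=\alpha+\frac{\lambda(|\zeta|^2+\lambda\zeta_1)+\beta\lambda^2(\zeta_1+\alpha)}{|\zeta+\lambda|^2}.$$

At $\zeta_*=-\alpha+i\omega$ we have $|\zeta_*|^2=2\alpha\lambda$ and $|\zeta_*+\lambda|=\lambda$. Thus $\kappa=2\alpha$, the point $\zeta_*$ is an equilibrium, and $|k|=2\alpha\lambda|r_0|e^{-\alpha t}$.

The linearization at $\zeta_*$ is $\delta\dot\zeta=-2i\omega\,\delta\zeta-(\lambda-\alpha+i\omega)\,\delta\kappa$, where

$$\delta\kappa=\Big(1+\beta-\frac{2\omega^2}{\lambda^2}\Big)\delta\zeta_1+\frac{2(\lambda-\alpha)\omega}{\lambda^2}\,\delta\zeta_2 .$$

Its trace is $-(1+\beta)(\lambda-\alpha)<0$ and its determinant is $2(1+\beta)\omega^2>0$. Hence $\zeta_*$ is locally exponentially stable. ∎

The spiral does not depend on $\beta$, so it is not caused by the discontinuity at $\beta=0$.

## IV. Estimates Along Min-Norm Trajectories

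### A. Normalization

From now on $\beta$, $\nu_1/\alpha$, and $\nu_2/\alpha^2$ are fixed, and $C$ denotes constants that depend only on them. Limits are taken as $\lambda/\alpha\to\infty$. In this section and in the proofs we choose the unit of time so that $\alpha=1$, and we assume $\lambda\ge2$. Changing the unit of length preserves Assumption 1 and the control laws.

Put

$$z=\frac s\lambda=r+\frac v\lambda,\quad \rho=|z|,\quad \sigma=\Big(\frac{\rho^2+\beta|r|^2}{1+\beta}\Big)^{1/2},\quad \ell=(1+\beta)\lambda,\quad q=|k|.$$

Then $V=\lambda\ell\sigma^2$, and $\sigma$ lies between $\rho$ and $|r|$. We also have

$$\dot\sigma\le-\sigma,\quad \rho\le C\sigma,\quad \big|\rho-|r|\big|\le\frac{|v|}\lambda,\quad b=F+\ell v+\mu z,\quad \ell\le\mu\le2\ell.\tag{5}$$

For any correction, the function
$$W=r\cdot v+\frac{|v|^2}{2\lambda}=z\cdot v-\frac{|v|^2}{2\lambda}=\frac\lambda2(\rho^2-|r|^2)$$
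satisfies the virial identity

$$\dot W=|v|^2+z\cdot(F+k).\tag{6}$$

### B. Energy Bounds

The first estimate holds through every switch of the constraint and on the set $s=0$.

**Lemma 3.** For all large $\lambda$, every min-norm trajectory satisfies, for all $t,T\ge0$,

$$\int_t^\infty q\le C\big(\sqrt\lambda\,|v(t)|+\lambda\sigma(t)\big),\tag{7}$$

$$\int_0^T q\le Ce^{CT}\sqrt{\lambda T}\,N_0 .\tag{8}$$

*Proof.* By (4) and (5), $\ell\,k\cdot v\le-q^2+q|F|+\mu q\rho$. Since $v\cdot\Omega v=0$,

$$\frac{d}{dt}\frac{|v|^2}2\le-\frac{q^2}{2\ell}+\frac\mu\ell\,q\rho+\frac{|F|^2}{2\ell}+|v||g|.\tag{9}$$

Let $Q=|v|^2/2-W$, and note that $Q\ge-\rho^2/2$. From (6), (9), and $z\cdot k=-q\rho$,

$$\dot Q+Q\le-\frac{q^2}{2\ell}+3q\rho-\frac{|v|^2}2+\Big[\frac{|F|^2}{2\ell}+|v||g|+\rho|F|+|W|\Big].$$

The bracket is at most $C(\rho|v|+\rho^2+|v|^2/\lambda)$, hence at most $|v|^2/2+C\rho^2$ for large $\lambda$. Using $3q\rho\le q^2/(4\ell)+9\ell\rho^2$, we get
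$$\dot Q+Q\le-\frac{q^2}{4\ell}+C\lambda\sigma^2.$$
Multiply by $e^t$, integrate, and use $\sigma\le\sigma_0e^{-t}$. This gives

$$\int_0^\infty e^tq^2\,dt\le C\lambda\big(|v_0|^2+\lambda\sigma_0^2\big).$$

The Cauchy–Schwarz inequality yields (7) at $t=0$, and the same argument applies from any starting time.

For (8), let $S=|v|^2/2+(\mu/\ell)W+5|r|^2$. It lies between $|v|^2/4+|r|^2$ and $C(|v|^2+|r|^2)$. The terms in $q\rho$ from (6) and (9) now cancel, so $\dot S\le-q^2/(2\ell)+CS$. Hence $\int_0^Tq^2\le C\lambda e^{CT}N_0^2$, and (8) follows by Cauchy–Schwarz. ∎

### C. Angular Momentum Balance

Where $z\ne0$, let $n=z/\rho$ and $w=n\cdot v$. The component of $v$ orthogonal to $n$ has length $h/\rho$, because $z\wedge v=r\wedge v$.

Fix $\varepsilon\in(0,1)$ and define

$$t_*=\inf\{t\ge0:\ \sigma(t)\le\varepsilon\lambda^{-1/4}\}.$$

The symbols $O(\cdot)$ and $o(\cdot)$ below may depend on $\varepsilon$, but $C$ does not.

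**Lemma 4.** Suppose that $t_*>0$, that $\sigma_0,h_0,|w_0|\le1$, and that $|v_0|\le\lambda^{1/4}/\varepsilon$. Then, for large $\lambda$ and uniformly over such trajectories and over $0\le t\le t'\le t_*$,

$$h+|w|\le C,\qquad |v|=O(\lambda^{1/4}),\qquad \rho=(1+o(1))\sigma,\tag{10}$$

$$\dot h=-\frac{qh}{\lambda\rho}+\chi,\qquad\text{where}\quad \int_t^{t'}|\chi|\le\frac{\nu_1+\nu_2}{2}\,\sigma(t)^2+o(1),\tag{11}$$

$$\int_t^{t'}q=\int_t^{t'}\frac{h^2}{\rho^3}+O(\lambda^{1/4}\ln\lambda).\tag{12}$$

*Proof.* See Appendix. ∎

Equation (12) says that, to leading order, the thrust pays for the centripetal acceleration. The next lemma solves (11) and (12) in the range where most of the fuel is spent.

**Lemma 5.** Consider a sequence of trajectories as in Lemma 4 with $\lambda\to\infty$. Suppose that times $t_1<t_*$ satisfy $\sigma(t_1)\le\lambda^{-1/8}$ and $h(t_1)\to\bar h>0$. Put

$$R(t)=\lambda^{1/4}\sigma(t_1)e^{-(t-t_1)},\qquad D(t)=1+\frac{\bar h^2}2\big(R(t)^{-4}-R(t_1)^{-4}\big).$$

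Then, uniformly on $[t_1,t_*]$,

$$\lambda^{1/4}\sigma=(1+o(1))R,\qquad h^2=(1+o(1))\frac{\bar h^2}{D},\qquad \lambda^{-3/4}\!\int_{t_1}^tq=\int_{t_1}^t\frac{\bar h^2}{R^3D}+o(1).\tag{13}$$

*Proof.* See Appendix. ∎

## V. The Three-Quarter-Power Law

### A. Delta-V of Min-Norm Control

**Theorem 1.** Suppose that Assumption 1 holds, and put $\delta_h=\tfrac12(\nu_1+\nu_2/\alpha)|r_0|^2$. For every $\eta>0$ there is a threshold, depending only on $\eta$, $\beta$, $\nu_1/\alpha$, and $\nu_2/\alpha^2$, with the following property. If $\lambda/\alpha$ exceeds it, then every min-norm trajectory satisfies

$$\sqrt{\alpha(h_0-\delta_h)_+}-\eta N_0\ \le\ \frac{\Delta V_{\rm mn}}{\pi\,(\lambda/2\alpha)^{3/4}}\ \le\ \sqrt{\alpha(h_0+\delta_h)}+\eta N_0 .\tag{14}$$

In particular, in free space and uniformly over initial states,

$$\Delta V_{\rm mn}=\pi\Big(\frac{\lambda}{2\alpha}\Big)^{3/4}\Big(\sqrt{\alpha\,|r_0\wedge v_0|}+o(1)\,N_0\Big).\tag{15}$$

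*Proof.* We split the trajectory into three parts.

1. Until $\sigma=\lambda^{-1/8}$, the fuel is negligible and $h$ changes by at most $\delta_h+o(1)$.
2. From then until $t_*$, Lemma 5 gives the fuel.
3. After $t_*$, Lemma 3 bounds the remainder.

If $N_0=0$, then $\Delta V_{\rm mn}=0$ by (7). Otherwise normalize $\alpha=1$ and $N_0=1$, so that Lemma 4 applies whenever $t_*>0$. Let $t_1=\inf\{t\ge0:\sigma\le\lambda^{-1/8}\}$, which does not depend on $\varepsilon$.

**Step 1: Transport the angular momentum.** Since $\dot\sigma\le-\sigma$,

$$\int_0^t\sigma^{-3}\le\tfrac13\sigma(t)^{-3}.\tag{16}$$

If $t_1>0$, then (10), (12), and (16) give $\int_0^{t_1}q=O(\lambda^{3/8})$. Hence $\int_0^{t_1}qh/(\lambda\rho)=O(\lambda^{-1/2})$. With (11) and $\sigma_0=|r_0|+o(1)$, we obtain

$$\int_0^{t_1}q=o(\lambda^{3/4}),\qquad |h(t_1)-h_0|\le\delta_h+o(1).\tag{17}$$

Both statements are trivial if $t_1=0$.

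It now suffices to prove that $\lambda^{-3/4}\Delta V_{\rm mn}-\pi2^{-3/4}\sqrt{h(t_1)}\to0$ uniformly. Take any sequence of admissible forces and trajectories with $\lambda\to\infty$. Since $h(t_1)$ is bounded, we may pass to a subsequence on which $h(t_1)\to\bar h$.

**Step 2: Compute the main contribution.** We claim that

$$\lambda^{-3/4}\int_{t_1}^{t_*}q\to\int_\varepsilon^\infty\frac{\bar h^2\,dR}{R^4+\bar h^2/2},\qquad \limsup\,\lambda^{-1/4}|v(t_*)|\le\sqrt2\,\varepsilon.\tag{18}$$

Suppose first that $\bar h=0$. If $t_*=0$, the integral on the left vanishes and $|v(t_*)|\le1$. Otherwise (11) gives $h=o(1)$ on $[t_1,t_*]$. The first claim then follows from (12) and (16), and the second from $|v|\le|w|+h/\rho$.

Suppose next that $\bar h>0$. Since $h_0+\delta_h\le C|r_0|$, (17) shows that $|r_0|$ stays away from zero. For large $\lambda$ we therefore have $\sigma(t_1)=\lambda^{-1/8}$ and $t_1<t_*$. Lemma 5 applies with $R(t_1)\to\infty$ and $R(t_*)\to\varepsilon$, and

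$$D=(1+o(1))\Big(1+\frac{\bar h^2}{2R^4}\Big).$$

Substituting $dt=-dR/R$ in (13) proves the first claim. Also $h(t_*)\le(1+o(1))\sqrt2\,\varepsilon^2$ and $\rho(t_*)=(1+o(1))\varepsilon\lambda^{-1/4}$, which proves the second.

**Step 3: Bound the remainder.** By (7) and (18),
$$\limsup\lambda^{-3/4}\int_{t_*}^\infty q\le C\varepsilon.$$
The integrand in (18) is at most $2$, and

$$\int_0^\infty\frac{\bar h^2\,dR}{R^4+\bar h^2/2}=\pi\,2^{-3/4}\sqrt{\bar h}.$$

Thus every limit point of $\lambda^{-3/4}\Delta V_{\rm mn}$ is within $C\varepsilon$ of this value. Since $\varepsilon$ is arbitrary, the required convergence holds, and (17) gives (14). ∎

Let $\Delta V_{\rm opt}$ be the infimum of $\Delta V$ over all correction histories that satisfy (2) from a given initial state.

**Corollary 1.** Consider free space with $d\ge2$ and fixed $\beta\ge0$. As $\lambda/\alpha\to\infty$, with suprema taken over min-norm trajectories from nonzero initial states,

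$$\sup\frac{\Delta V_{\rm mn}}{\Delta V_{\rm lin}}=\Big(\frac\pi2+o(1)\Big)\Big(\frac\lambda{2\alpha}\Big)^{3/4},\tag{19}$$

$$\frac\pi2-o(1)\ \le\ \Big(\frac\lambda{2\alpha}\Big)^{-3/4}\sup\frac{\Delta V_{\rm mn}}{\Delta V_{\rm opt}}\ \le\ \pi+o(1).\tag{20}$$

*Proof.* Let $\alpha=1$. Under $k_{\rm lin}$ we have $r=(r_0-a)e^{-t}+ae^{-\mu t}$ with $a=-y_0/(\mu-1)$. Splitting $\int|\ddot r|$ at $t=\mu^{-1/2}$ gives

$$\Delta V_{\rm lin}=|y_0|+|r_0|+o(1)N_0,\qquad |y_0|+|r_0|\ge N_0/2.\tag{21}$$

Since $h_0=|r_0\wedge y_0|$, we have $\sqrt{h_0}\le(|r_0|+|y_0|)/2$. Equality holds when $r_0$ and $y_0$ are orthogonal and of equal length. Together with (15), this proves (19) and the lower bound in (20).

Now let any correction satisfy (2) with finite delta-V $J$. Then $v$ converges, and its limit is $0$ because $z$ is bounded. Hence $|v(t)|\le J$ for all $t$. By (5),

$$|r_0|-tJ-J/\lambda\le\sigma(t)\le e^{-t}\big(|r_0|+J/\lambda\big).$$

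Taking $t=\lambda^{-1/2}$, and recalling that $J\ge|v_0|$, we obtain

$$\Delta V_{\rm opt}\ge(1-o(1))\max(|r_0|,|v_0|).\tag{22}$$

This maximum is at least $\sqrt{h_0}$ and at least $N_0/2$, so (15) gives the upper bound in (20). ∎

### B. Minimal Intervention with Bounded Delta-V

The two laws of Lemma 1 have different strengths.

- The min-norm law leaves the guidance command untouched whenever $\Upsilon\le0$, but it pays the cost (14).
- The linear law avoids that cost, but it also acts when no correction is needed.

To obtain both benefits, we keep the direction of the linear law and shorten it as far as (2) allows:

$$k_{\rm sc}=-\theta b,\qquad \theta=\begin{cases}\Upsilon/(s\cdot b)&\text{if }\Upsilon>0,\\ 0&\text{otherwise.}\end{cases}\tag{23}$$

Here $0\le\theta\le1$, and (3) shows that (2) holds. This law vanishes at exactly the states where $k_{\rm mn}$ does.

**Theorem 2.** Suppose that Assumption 1 holds and $\lambda\ge2\alpha$. Every solution of (1) that satisfies (2) and has $k=-\theta(t)b$ with $0\le\theta(t)\le1$ obeys

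$$\Delta V\le CN_0,$$

where $C$ depends only on $\beta$, $\nu_1/\alpha$, and $\nu_2/\alpha^2$. This covers the linear law, all Filippov solutions of (23), and all min-norm trajectories when $d=1$.

*Proof.* Let $\alpha=N_0=1$. From (5) and $\dot r=\lambda(z-r)$, we get $\rho+|r|\le Ce^{-t}$. Put $L(T)=\int_0^T|v|$ and $v_g=v+\mu r/(1+\mu)$. Then $b=F+(1+\mu)v_g$, and

$$\dot v_g=-\theta(1+\mu)v_g+(1-\theta)F+\frac{\mu}{1+\mu}\,v .$$

Integrating the derivative of $|v_g|$ gives $\int_0^T\theta(1+\mu)|v_g|\le1+\int_0^T(|F|+|v|)$. Hence

$$\Delta V(T)\le C\,(1+L(T)).\tag{24}$$

By (6) and $W\ge-|r||v|$,

$$\frac d{dt}(e^tW)\ge e^t|v|^2-C\big(|v|+|k|+e^{-t}\big).$$

We have $W(0)\ge-1$. Also $e^TW(T)\le\lambda e^T\rho(T)^2/2\le C$ for $T\ge\ln\lambda$. For such $T$, Cauchy–Schwarz and (24) give

$$L(T)^2\le\int_0^Te^t|v|^2\le C\,(1+L(T)).$$

Thus $L(T)\le C$, and (24) proves the bound.

The conditions imposed on $k$ are convex in $k$ and closed under limits of the state, so they pass to Filippov solutions of (23). When $d=1$, the inequality in (4) forces $k=-\theta b$ with $0\le\theta\le1$. ∎

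By (22), in free space and for large $\lambda/\alpha$, the law (23) is within a constant factor of the fuel optimum in every dimension. The min-norm law has this property only when $d=1$.

### C. Extensions

#### 1. A Fixed Mission Horizon

The cost in Theorem 1 accumulates over a time that grows with $\lambda/\alpha$, measured in units of $1/\alpha$. On a fixed horizon the worst-case exponent is one half.

**Proposition 1.** Suppose that Assumption 1 holds, fix $\alpha T>0$, and let $\lambda/\alpha$ be large. Every min-norm trajectory satisfies $\Delta V_{\rm mn}(T)\le Ce^{C\alpha T}\sqrt{\lambda T}\,N_0$. If $v_0\perp r_0$ and $|v_0|=\sqrt{2\lambda/T}\,|r_0|>0$, then

$$\Delta V_{\rm mn}(T)\ge\Big(\frac{\ln5}{2\sqrt2}\,e^{-\alpha T}-o(1)\Big)\sqrt{\lambda T}\,N_0 .\tag{25}$$

*Proof.* The upper bound is (8). For (25), take $\alpha=1$ and choose the unit of length so that $h_0=1$. With $R_0=(T/2)^{1/4}$, we have

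$$|r_0|=R_0\lambda^{-1/4},\qquad |v_0|=\lambda^{1/4}/R_0,\qquad w_0=\frac{|v_0|^2}{\lambda\rho_0}=o(1).$$

Choose $\varepsilon<\min(1,R_0e^{-T})$ and apply Lemma 5 with $t_1=0$ and $\bar h=1$. Then $R(0)\to R_0$, and $t_*>T$ for large $\lambda$. Since $\dot D=2R^{-4}$,

$$\lambda^{-3/4}\Delta V_{\rm mn}(T)=\int_0^T\frac{R\dot D}{2D}+o(1)\ge\tfrac12R_0e^{-T}\ln D(T)-o(1).$$

Finally, $D(T)\to1+(e^{4T}-1)/T\ge5$ and $N_0=(1+o(1))\lambda^{1/4}/R_0$. ∎

**Example 1.** For the gains of [1], $\lambda/\alpha\approx1460$, and the leading term of (19) is about $220$. The mission in [1] is too short to incur this factor: its feedback runs for $T=60{,}000$ s, whereas $1/\alpha$ is about 13 days.

Proposition 1 is the relevant statement there, with $\lambda T=78$ and $\alpha T\approx0.053$. Take a 10 km offset and a transverse velocity error of 2.1 m/s in free space. The leading term of (25) is about 10 m/s, against about 2.1 m/s for the linear law. These figures evaluate leading terms only. They are neither simulations nor certified bounds at these gains.

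#### 2. Relaxing the Required Rate

Lowering $\alpha$ enlarges the set of allowed corrections at every state. It can nevertheless make the fuel from a fixed initial state arbitrarily large.

**Proposition 2.** Consider free space with $\beta=0$. Fix $\lambda$ and any initial state with $h_0>0$. As $\alpha\downarrow0$, we have $\Delta V_{\rm mn}\to\infty$, whereas $\Delta V_{\rm lin}\to|v_0|$.

*Proof.* The second claim is (21) in the original units. For the first, consider the law with $\alpha=0$, for which $\Upsilon=\lambda\,s\cdot v$.

While $s\cdot v<0$, the spacecraft coasts, $s\ne0$ because $h=h_0$, and $\frac d{dt}(s\cdot v)=\lambda|v|^2$. Hence $s\cdot v$ becomes nonnegative in finite time and stays so. From then on, (3) shows that $|s|$ is a positive constant, so $r$ is bounded. Also $\dot h=-|k|h/|s|$.

Suppose that $\int|k|<\infty$. Then $h$ is bounded away from zero. But $v$ converges, and its limit is $0$ because $r$ is bounded. This gives $h\le|r||v|\to0$, a contradiction.

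Thus $\Delta V_{\rm mn}=\infty$ at $\alpha=0$. This trajectory avoids $s=0$, and away from that set the law is locally Lipschitz in $(r,v,\alpha)$. For each $T$, therefore, $\Delta V_{\rm mn}(T)$ converges as $\alpha\downarrow0$ to its value at $\alpha=0$. Letting $T\to\infty$ proves the claim. ∎

## VI. Conclusion

With exact navigation and isotropic gains, the smallest correction that enforces Lyapunov decay nearly conserves the angular momentum of the tracking error until that error is small. In free space this costs $\pi(\lambda/2\alpha)^{3/4}\sqrt{\alpha h_0}$ in delta-V, in the sense of (15). Thrusting along the direction of the linear law removes the growth and keeps both the decay guarantee and the inactive region.

We have not treated matrix gains, navigation error, or active thrust limits. Theorem 1 gives no rate for its remainder, and the constant in (20) is determined only within a factor of two.

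## Appendix

### Proof of Lemma 4

By (5), $t_*=O(\ln\lambda)$. Let $H=2+\nu_1+\nu_2$. We first work on the largest initial subinterval of $[0,t_*]$ on which

$$|v|\le2H\lambda^{1/4}/\varepsilon.\tag{26}$$

There (5) shows that $\rho$ and $|r|$ both equal $(1+O(\lambda^{-1/2}))\sigma$. The quantities $1/\rho$, $|F|$, and $|y|$ are all $O(\lambda^{1/4})$.

*Equations of motion.* Write $v=wn+un_\perp$, where $u=h/\rho$ and, when $h>0$, $n_\perp$ is a unit vector orthogonal to $n$. Put $f=n\cdot F$ and $f_\perp=n_\perp\cdot F$. Skew symmetry of $\Omega$ gives

$$|f|\le\nu_1u+\nu_2|r|,\qquad |f_\perp|\le\nu_1|w|+\nu_2|r|.$$

Since $k=-qn$, we have $\dot n=(I-nn^\top)(v+F/\lambda)/\rho$. Therefore

$$\dot\rho=w+\frac{f-q}\lambda,\qquad \dot w=\frac{u^2}\rho+f-q+O(\lambda^{-1/4}),\tag{27}$$

where

$$q=\psi_+,\qquad \psi=\frac{\Upsilon}{|s|}=f+\ell w+\mu\rho-\frac{\gamma|y|^2}{\lambda\rho},\qquad 0\le\frac\gamma\lambda\le2\beta.\tag{28}$$

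*Radial velocity.* From $q\ge\psi$ we get $\dot w\le-\ell w+O(\lambda^{3/4})$. Hence

$$w\le e^{-\ell t}+O(\lambda^{-1/4}).\tag{29}$$

For a lower bound, note that $\rho\le2$. If $w\le-4$, then $\ell w+\mu\rho\le0$, so $q\le f_+$ and $f-q\ge-|f|$. Since $u^2/\rho-\nu_1u\ge-\nu_1^2\rho/4$, we then have $\dot w\ge-C\sigma-O(\lambda^{-1/4})$. The right side has integral at least $-C-o(1)$. Thus $|w|\le C$.

*Angular momentum.* We have $\frac d{dt}(r\wedge v)=r\wedge(F+k)$ and $r=(\rho-w/\lambda)n-(u/\lambda)n_\perp$. Where $h>0$, this gives

$$\dot h=\Big(\rho-\frac w\lambda\Big)f_\perp+\frac u\lambda(f-q).$$

Almost everywhere on $\{h=0\}$ we have $\dot h=0$. The equation in (11) therefore holds with

$$|\chi|\le\nu_1\rho|w|+\nu_2\rho|r|+O(\lambda^{-1/2}).\tag{30}$$

By (29), $\int\rho w_+=o(1)$. Also $\rho w=r\cdot v+|v|^2/\lambda\ge\frac d{dt}|r|^2/2$. Hence

$$\int_t^{t'}\rho|w|=2\int_t^{t'}\rho w_+-\int_t^{t'}\rho w\le\tfrac12\sigma(t)^2+o(1).$$

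From $\dot\sigma\le-\sigma$ we likewise get $\int_t^{t'}\rho|r|\le\sigma(t)^2/2+o(1)$. This proves (11) on the subinterval, and it shows that $h\le H$ for large $\lambda$.

*Closing the argument.* We now have
$$|v|\le|w|+h/\rho\le C+(1+o(1))H\lambda^{1/4}/\varepsilon.$$
So (26) is strict for large $\lambda$, and the subinterval is all of $[0,t_*]$. This proves (10) and (11). Integrating the equation for $\dot w$ in (27) gives (12). ∎

### Proof of Lemma 5

All estimates are on $[t_1,t_*]$. By (12) and (16), $\int q=O(\lambda^{3/4})$, so $\int q/(\lambda\rho)=O(1)$. By (11), $\int|\chi|=o(1)$. Variation of constants gives

$$h(t)=(1+o(1))\,\bar h\,\exp\Big(-\int_{t_1}^t\frac q{\lambda\rho}\Big).\tag{31}$$

In particular $h$ is bounded away from zero, so $h^2/\rho^3\ge c\lambda^{3/8}$ for some $c>0$ independent of $\lambda$.

*The constraint is essentially active.* Define

$$\xi=w+\frac1\ell\Big(\mu\rho-\frac{\gamma h^2}{\lambda\rho^3}\Big),$$

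which is $O(1)$ by (10). Since $y=z+(1-1/\lambda)v$, we have $|y|^2=u^2+O(1)$. Then (28) gives $\psi=\ell\xi+O(\lambda^{1/4})$.

Whenever $\xi\le0$, we have $q=O(\lambda^{1/4})$. By (27), (11), and (30), $\dot\rho$ and $\dot h$ are then $O(1)$, so $\frac d{dt}(h^2/\rho^3)=O(\lambda)$. At such times, for large $\lambda$,

$$\dot\xi=\dot w+O(1)=\frac{h^2}{\rho^3}+O(\lambda^{1/4})\ge\frac c2\lambda^{3/8}.$$

Thus $\xi$ can be negative only during an initial interval of length $O(\lambda^{-3/8})$, and $\int\xi_-=O(\lambda^{-3/8})$.

By (3), $\dot\sigma/\sigma+1=-\rho\psi_-/(\ell\sigma^2)$. Consequently

$$\int\Big|\frac{\dot\sigma}\sigma+1\Big|=O(\lambda^{1/4})\cdot O\big(\lambda^{-3/8}+\lambda^{-3/4}\ln\lambda\big)=o(1).$$

This proves the first relation in (13).

*The limiting equation.* Let $K(t)=\lambda^{-3/4}\int_{t_1}^tq$. By (12), uniformly,

$$K(t)=\int_{t_1}^t\frac{h^2}{R^3}+o(1).\tag{32}$$

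The function $1/R$ is increasing and at most $2/\varepsilon$. Integrating the remainder in (32) by parts gives

$$\int_{t_1}^t\frac q{\lambda\rho}=\int_{t_1}^t\frac{dK}R+o(1)=A(t)+o(1),\qquad A(t)=\int_{t_1}^t\frac{h^2}{R^4}.$$

By (31), $h=(1+o(1))\bar he^{-A}$. Hence
$$\frac d{dt}e^{2A}=(1+o(1))\,2\bar h^2R^{-4}=(1+o(1))\dot D.$$
Both $e^{2A}$ and $D$ equal $1$ at $t_1$, so $e^{2A}=(1+o(1))D$. This is the second relation in (13). Substituting it into (32) gives the third. ∎
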